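# Exact Error Exponents for Equal-Weight Fourier Features with Weibull-Type Spectral Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an $\alpha$-exponential Orlicz condition on the spectral measure, $M$ random Fourier features approximate every derivative of a shift-invariant kernel at rate $M^{-1/2}$, up to logarithmic factors. We determine how much the same equal-weight estimator gains when its frequencies are chosen in the best possible way. Suppose that the spectral density is $\exp(-(1+o(1))\|\omega\|^\alpha)$, that the dimension $d$ and the derivative are fixed, and that the domain is a dilate of a convex body, of diameter $R$ between $(\log M)^{-O(1)}$ and $\exp(M^{o(1)})$. We prove that the smallest uniform error is
$$\sqrt{\min(R^d,M)}\;M^{-(1+o(1))\kappa_\alpha(\rho)},\qquad \rho=R(\log M)^{1/\alpha-1},$$
for an explicit function $\kappa_\alpha>1$. On a fixed domain there is a transition at $\alpha=1$: the error is $M^{-1+o(1)}$ for $\alpha<1$ and decays faster than every power for $\alpha>1$. At $\alpha=1$, which includes the inverse multiquadric kernels, the exponent is $1/\mathrm{AGM}(1,\tanh(\pi R/2))$, where AGM is the arithmetic-geometric mean. In this setting, the exponent $1/2$ of independent sampling is optimal exactly when $R^d\ge M^{1-o(1)}$.

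**Keywords:** Fourier features, kernel derivative, Orlicz exponent, lower bound, equal-weight quadrature, functions of exponential type

## 1. Introduction

A continuous shift-invariant kernel on $\mathbb R^d$ with $k(x,x)=1$ is the cosine transform of a symmetric probability measure $\Lambda$. Fourier features (Rahimi and Recht, 2007) replace this integral by an average over $M$ frequencies:
$$k(x,y)=\int\cos\langle\omega,x-y\rangle\,d\Lambda(\omega),\qquad \hat k(x,y)=\frac1M\sum_{m=1}^M\cos\langle\omega_m,x-y\rangle. \tag{1}$$
In learning problems with derivative data, $\partial^{p,q}\hat k$ is used in place of $\partial^{p,q}k$.

Chamakh, Gobet and Szabó (2020) analyse this estimator for independent frequencies, assuming that $\int e^{c\|\omega\|^\alpha}d\Lambda<\infty$ for some $c,\alpha>0$. For every $p,q$ they obtain the almost sure rate $\sqrt{(\log R\vee\log M)/M}$ on sets of diameter $R=e^{o(M)}$. This rate does not depend on $\alpha$.

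Independence is only one way of selecting the frequencies. Quasi-Monte Carlo features, numerically optimized frequencies (Avron et al., 2016) and orthogonal features (Yu et al., 2016) also have the form (1). We ask how far any such choice can improve the rate. The closest earlier results are the following.

- **Independent frequencies.** The rate above was proved for kernel values by Sriperumbudur and Szabó (2015), and for derivatives under a Bernstein condition by Szabó and Sriperumbudur (2019). The optimality discussed in these works concerns the admissible growth of $R$ under independent sampling.
- **Low-discrepancy frequencies.** Huang et al. (2024) and Huang and Huang (2025) reach $1/M$, up to logarithms, for kernel values on a fixed compact set. They use the variant of (1) with phases, and their assumptions cover Gaussian and product Laplace spectra.
- **Unequal weights.** Gaussian quadrature features converge much faster in fixed dimension (Dao et al., 2017; Mutný and Krause, 2018), also for derivatives (Angelis et al., 2020). They are not of the form (1).
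- **Equal-weight quadrature.** Bernstein (1937) found that equal weights limit the degree of polynomials that a rule can integrate exactly. Peled (2010) and Kane (2015) give general bounds on the number of nodes. These results concern exact integration on a finite-dimensional space, whereas (1) requires approximate integration of all waves in a band.

We give matching upper and lower bounds, on the logarithmic scale, for spectral densities $\exp(-(1+o(1))\|\omega\|^\alpha)$ in fixed dimension. Table 1 lists the main cases. Once the frequencies are optimized, the exponent $\alpha$ decides whether the rate $1/M$ can be improved by a power of $M$.

| Frequencies | Regime | Uniform error |
|---|---|---|
| independent (Chamakh et al., 2020) | $\log R=o(M)$ | $O_{a.s.}\big(\sqrt{(\log R\vee\log M)/M}\big)$ |
| low-discrepancy (Huang et al., 2024) | $R$ fixed, $p=q=0$ | at most $M^{-1+o(1)}$ |
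| optimal | $R$ fixed, $\alpha<1$ | $M^{-1+o(1)}$ |
| optimal | $R$ fixed, $\alpha=1$ | $M^{-1/\mathrm{AGM}(1,\tanh(\pi R/2))+o(1)}$ |
| optimal | $R$ fixed, $\alpha>1$ | $M^{-((1-1/\alpha)\tau_\alpha+o(1))\log\log M}$ |
| optimal | $R=\rho(\log M)^{1-1/\alpha}$, $\rho$ fixed | $M^{-\kappa_\alpha(\rho)+o(1)}$ |
| optimal | $R=M^b$, $b>0$ | $M^{-1+\min(bd,1)/2+o(1)}$ |

*Table 1: The rows marked "optimal" are two-sided and hold for every fixed $p,q$ under Assumptions 1–3. The quantities $\kappa_\alpha$ and $\tau_\alpha$ are defined in Section 3.*

The idea is that an atom of mass $1/M$ is too heavy to lie far beyond the radius $(\log M)^{1/\alpha}$. The tail of $\Lambda$ must therefore be imitated by rearranging mass inside that radius. By duality, the best imitation is governed by an extremal problem for band-limited functions, with obstacle $\min(|x|^\alpha,\kappa)$. We solve this problem explicitly, and its solution gives both bounds.

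Several ingredients are classical. The lower bound follows Bernstein's scheme of forcing a node into a region and then showing that its weight is too large; see Kane (2015, Proposition 19) for a modern instance. Our extremal problem is a band-limited analogue of the weighted polynomial problem of Mhaskar and Saff (1984) and Rakhmanov (1984), and $\tau_\alpha$ is their constant. Building an entire function by rounding a distribution of zeros is a standard technique (Koosis, 1992). The final passage to equal weights uses Kane's existence theorem.

Section 2 defines the optimal error and Section 3 states the result. Section 4 lists the properties of the extremal function. Section 5 contains the proofs.

## 2. Problem Formulation

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $L=\log M$. The Euclidean norm is $|\cdot|$. We fix a further norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. For $n\in\mathbb N^d$, put $\omega^n=\prod_j\omega_j^{n_j}$ and $|n|=\sum_jn_j$. For a set $S$, put $S_\Delta=S-S$. The *spectrum* of a function is the support of its distributional Fourier transform. All limits are taken as $M\to\infty$. The positive constants $c,C$ do not depend on $M$ and may change between occurrences.

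To frequencies $\omega_1,\dots,\omega_M$, with repetitions allowed, we associate the measure $\mu=\frac1{2M}\sum_m(\delta_{\omega_m}+\delta_{-\omega_m})$. With $n=p+q$, differentiation of (1) gives
$$\sup_{x,y\in RS}\big|\partial^{p,q}\hat k(x,y)-\partial^{p,q}k(x,y)\big|=\varepsilon_n(\mu,R):=\sup_{z\in RS_\Delta}\Big|\int\omega^ne^{i\langle\omega,z\rangle}\,d(\mu-\Lambda)(\omega)\Big|.$$
We study the optimal error
$$E_M^n(R)=\inf_{\omega_1,\dots,\omega_M\in\mathbb R^d}\varepsilon_n(\mu,R).$$
A lower bound on $E_M^n$ applies to every realization of every sampling scheme. Our lower bounds hold on the larger class $\mathcal A_M$ of finitely supported symmetric probability measures whose atoms all have mass at least $1/(2M)$.

## 3. Main Result

We work under three assumptions.

1. **Spectral tail.** $\Lambda$ has a density $f$ with $\log f(\omega)=-(1+o(1))\|\omega\|^\alpha$ as $\|\omega\|\to\infty$, for some $\alpha>0$.
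2. **Shape of the domain.** $S\subset\mathbb R^d$ is compact and convex, has non-empty interior, and has diameter $1$ in $\|\cdot\|_*$.
3. **Size of the domain.** $(\log M)^{-O(1)}\le R_M\le\exp(M^{o(1)})$.

For $\theta\in(0,1)$, let $w(s)=\alpha s^\alpha/\sqrt{1-\theta^2s^2}$ on $[0,1]$, and set
$$\varrho(\theta)=\frac{2\theta}\pi\int_0^1\frac{w(s)\,ds}{\sqrt{1-s^2}},\qquad g(x)=\frac2\pi\sqrt{(x^2-1)(1-\theta^2x^2)}\int_0^1\frac{w(s)\,ds}{(x^2-s^2)\sqrt{1-s^2}} \tag{2}$$
for $1<x<1/\theta$. The map $\varrho$ is a continuous increasing bijection from $(0,1)$ onto $(0,\infty)$. Define
$$\kappa_\alpha(\varrho(\theta))=1+\int_1^{1/\theta}g(x)\,dx,\qquad \tau_\alpha=\lim_{\theta\to0}\frac{\varrho(\theta)}\theta=\frac{2\,\Gamma(\frac{\alpha+1}2)}{\sqrt\pi\,\Gamma(\frac\alpha2)}. \tag{3}$$

**Theorem 1 (Optimal error of equal-weight Fourier features).** *Under Assumptions 1–3, let $\rho_M=R_M(\log M)^{1/\alpha-1}$. For every fixed $n\in\mathbb N^d$,*
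$$E_M^n(R_M)=\sqrt{R_M^d\wedge M}\;\,M^{-(1+o(1))\kappa_\alpha(\rho_M)}. \tag{4}$$
*One sequence of frequency sets attains (4) for all $n$. The function $\kappa_\alpha$ is continuous and larger than $1$. It tends to $1$ as $\rho\to\infty$, and $\kappa_\alpha(\rho)\sim\tau_\alpha\log(1/\rho)$ as $\rho\to0$. Moreover,*
$$\kappa_1(\rho)=\frac1{\mathrm{AGM}(1,\tanh(\pi\rho/2))}.$$

**Remark 2.**

(i) **The tail assumption.** Assumption 1 is a two-sided form of the Orlicz condition. It allows the density to vanish or be unbounded on a bounded set. The Orlicz condition alone cannot give a lower bound, since $\Lambda=(\delta_\omega+\delta_{-\omega})/2$ is reproduced exactly.

(ii) **The whole Orlicz class.** Sections 5.4 and 5.5 use only the Orlicz condition on $\Lambda$. Thus, under Assumptions 2–3, $E_M^n(R_M)\le\sqrt{R_M^d\wedge M}\,M^{-1+o(1)}$ for every kernel treated by Chamakh et al. (2020). For $R_M\ge1$, densities with $\alpha<1$ show that this exponent cannot be improved over that class.

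(iii) **Unequal weights.** The lower bound remains valid for weighted features whose weights sum to one and are all at least $1/M$. A faster rate with positive weights therefore requires smaller weights.

(iv) **Scope.** The theorem determines the logarithm of the error to first order. The $o(1)$ term depends on $d$, $n$, $S$, $\Lambda$ and $(R_M)$. The frequencies depend on $M$ and $R_M$, and we do not give an efficient algorithm for finding them.

The next two statements follow by substitution in (4).

**Corollary 3 (Fixed domains).** *Under Assumptions 1–2, for fixed $R>0$ and $n$,*
$$\frac{\log(1/E_M^n(R))}{\log M}\sim\begin{cases}1,&\alpha<1,\\ 1/\mathrm{AGM}(1,\tanh(\pi R/2)),&\alpha=1,\\ (1-1/\alpha)\,\tau_\alpha\log\log M,&\alpha>1.\end{cases}$$

**Corollary 4 (Two thresholds).** *Under Assumptions 1–3, for fixed $n$:*

(i) *$E_M^n(R_M)=O(M^{-1-c})$ for some $c>0$ if and only if $R_M=O((\log M)^{1-1/\alpha})$.*

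(ii) *$E_M^n(R_M)=M^{-1/2+o(1)}$ if and only if $R_M^d\ge M^{1-o(1)}$.*

**Remark 5 (Examples).** The inverse multiquadric kernel $(1+|x-y|^2/\sigma^2)^{-b}$, $b>0$, has spectral density proportional to $|\omega|^{b-d/2}K_{b-d/2}(\sigma|\omega|)$, where $K_{b-d/2}$ is a modified Bessel function. It satisfies Assumption 1 with $\alpha=1$ and $\|\omega\|=\sigma|\omega|$. On convex bodies of Euclidean diameter $\sigma/10$, $\sigma/2$ and $\sigma$, the optimal exponents are approximately $2.07$, $1.22$ and $1.04$. They do not depend on $b$, $d$ or the derivative.

Gaussian kernels have $\alpha=2$. The generalized Gaussian, Weibull, Gamma, logistic and hyperbolic spectra in Table 2 of Chamakh et al. (2020) also satisfy Assumption 1.

## 4. Properties of the Extremal Function

Fix $\bar\rho<\infty$ and put $\beta=(\alpha\wedge1)/2$. Let $\rho=\varrho(\theta)\le\bar\rho$ and $\kappa=\kappa_\alpha(\rho)$. There is a continuous function $u=u_\rho:\mathbb C\to\mathbb R$ with the following properties, in which $C$ depends only on $\alpha$ and $\bar\rho$.

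(i) **Shape.** On $\mathbb R$, the function $u$ is even and non-decreasing in $|x|$. It equals $|x|^\alpha$ for $|x|\le1$ and $\kappa$ for $|x|\ge1/\theta$. For $|x|\ge1$ it is at most $1+\alpha\log|x|$. In particular, $u(x)\le|x|^\alpha\wedge\kappa$.

(ii) **Regularity.** If $|z-z'|\le3$, then $|u(z)-u(z')|\le C|z-z'|^\beta$. For each $\rho$, the function $u(z)-\rho|\operatorname{Im}z|$ is bounded.

(iii) **Majorization.** Let $N>0$ and $A\ge e^{-N\kappa}$. If $G$ is entire, $|G(z)|\le e^{N\rho|\operatorname{Im}z|}$ on $\mathbb C$, and $|G|\le Ae^{Nu}$ on $[-1,1]$, then $|G|\le Ae^{Nu}$ on $\mathbb C$.

(iv) **Attainment.** For every $N\ge2$ there is a smooth $F:\mathbb R\to(0,\infty)$ with spectrum in $[-N\rho,N\rho]$ such that
$$|\log F(x)-Nu(x)|\le C\log(N(2+|x|))\qquad(x\in\mathbb R).$$

(v) **The exponent.** The function $\kappa_\alpha$ has the properties stated in Theorem 1. Consequently, $\sup_{\rho\le\bar\rho}|\kappa_\alpha(t\rho)/\kappa_\alpha(\rho)-1|\to0$ as $t\to1$.

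These properties are proved in Section 5.7.

## 5. Proofs

We write $R=R_M$. Sections 5.1 and 5.2 treat bounded $\rho_M$, and Sections 5.3 and 5.4 treat large domains. Section 5.5 transfers upper bounds to derivatives, and Section 5.6 combines the estimates. The external results are stated in Section 5.8.

Fix an even Schwartz function $\phi$ with spectrum in $S_\Delta$ and $0\le\phi\le\phi(0)=1$. One can take the normalized square of the Fourier transform of a smooth, even, non-negative bump supported in $S_\Delta/2$.

If $H$ is a Schwartz function with spectrum in $RS_\Delta$, then Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\Big|\int\omega^nH\,d(\mu-\Lambda)\Big|\le CR^{d/2}\|H\|_{L^2}\,\varepsilon_n(\mu,R). \tag{5}$$

Choose $C_\Lambda\ge1$ so that the ball $B_M=\{\|\omega\|\le C_\Lambda L^{1/\alpha}\}$ satisfies $\Lambda(B_M^c)\le1/M$ for large $M$. Let $E_M^*(R)$ be the minimum of $\varepsilon_0(\mu,R)$ over $M$ frequencies in $B_M$.

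### 5.1 Lower Bound for Bounded $\rho_M$

We show that if $\rho_M$ is bounded, then
$$\inf_{\mu\in\mathcal A_M}\varepsilon_n(\mu,R)\ge M^{-(1+o(1))\kappa_\alpha(\rho_M)}. \tag{6}$$
In this regime, $R$ and $\rho_M$ lie between two powers of $L$.

**Test functions.** Fix $\delta\in(0,1/4)$ and put
$$N=(1+\delta)L,\quad K=N^{1/\alpha},\quad \rho=(1-\delta)\frac{RK}N,\quad \lambda=1\wedge\frac{RK}N,\quad m=\lfloor\delta N/2\rfloor.$$
Let $u$, $\kappa$ and $F$ be given by Section 4 for these $\rho$ and $N$. Choose $v\in S_\Delta$ with $\|v\|_*=1$, and $x_*$ with $\|x_*\|=\langle x_*,v\rangle=1$. We use the variables $x=\omega/K$ and $y=x-x_*$. Fix $X\ge2$ so large that
$$|y|>X\quad\Longrightarrow\quad \|x\|\ge1\ \text{ and }\ 1+\alpha\log\|x\|+2\log|y|\le\tfrac14\|x\|^\alpha. \tag{7}$$
For a small constant $\eta\in(0,1)$, define
$$\psi(y)=\Big(1-\frac{|y|^2}{X^2}\Big)\phi(\lambda y),\qquad W(\omega)=\omega^{2n}F(\langle x,v\rangle)\,\psi(y)^{2m},$$
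$$P(\omega)=\omega^{2n}(\eta^2-|y|^2)-M^{-\delta/4}.$$
Note that $W\ge0$. For $|y|\le\eta$ we have $u(\langle x,v\rangle)\ge1-C\eta^\beta$ and $\psi(y)\ge1-C\eta^2$. We can therefore fix $\eta$ so that, for large $M$,
$$F(\langle x,v\rangle)\,\psi(y)^{2m}\ge e^{(1-\delta/4)N}\qquad(|y|\le\eta). \tag{8}$$

**Spectrum and size.** As a function of $\omega$, the factor $F(\langle x,v\rangle)$ has spectrum in the segment $(1-\delta)R[-v,v]$. The factor $\psi(y)^{2m}$ is a Schwartz function with spectrum in $(2m\lambda/K)S_\Delta\subset\delta RS_\Delta$. By convexity, both $W$ and $WP$ have the form $\omega^nH$ with $H$ admissible in (5).

Since $|\psi(y)|\le C\lambda^{-2}(1+\lambda|y|)^{-1}$ and $u\le\kappa$ on $\mathbb R$, in both cases
$$\|H\|_{L^2}\le M^{o(1)}e^{N\kappa}(C\lambda^{-2})^{\delta N}.$$
By Section 4(v), $\log(C\lambda^{-2})\le C'\kappa_\alpha(\rho_M)$, where $C'$ does not depend on $\delta$. Hence, for $\Phi\in\{W,WP\}$,
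$$\Big|\int\Phi\,d(\mu-\Lambda)\Big|\le\varepsilon_n(\mu,R)\exp\big(N\kappa+C'\delta N\kappa_\alpha(\rho_M)+o(L)\big). \tag{9}$$

**Integrals against $\Lambda$.** We claim that
$$\int W\,d\Lambda\le M^{o(1)},\qquad\int WP\,d\Lambda\ge M^{-o(1)}. \tag{10}$$

- On $\{|y|>X\}$ we have $\psi^{2m}\le|y|^{2N}$ and $f\le\exp(-\frac34N\|x\|^\alpha)$. By (7) and Section 4(i), (iv), the integral of $W(1+|P|)$ over this set is at most $e^{-N/2+o(L)}$.
- On $\{|y|\le X\}$ we have $F(\langle x,v\rangle)\le M^{o(1)}e^{\|\omega\|^\alpha}$. Assumption 1 then gives $\int_{|y|\le X}F(\langle x,v\rangle)\,d\Lambda\le M^{o(1)}$. On this set $|\psi|\le1$, and $\omega^{2n}$ and $|P|$ are at most $M^{o(1)}$. This proves the first inequality.
- For $|y|\le\eta$ we have $P\ge-M^{-\delta/4}$. For $\eta<|y|\le X$ we have $\psi^{2m}\le(1-\eta^2/X^2)^{2m}\le M^{-c}$. Thus the negative part of $WP$ has integral at most $M^{-c'}$ for some $c'>0$.
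- There is a unit cube within distance $O(1)$ of $Kx_*$ on which every coordinate has modulus at least $1$. On this cube, $f=e^{-N+o(L)}$, $F(\langle x,v\rangle)=e^{N+o(L)}$, $\psi^{2m}=e^{o(L)}$ and $P\ge\eta^2/2$. Thus the positive part of $WP$ has integral at least $M^{-o(1)}$.

This proves (10).

**Two cases.** If $P\le0$ at every atom of $\mu$, then $\int WP\,d(\Lambda-\mu)\ge M^{-o(1)}$.

Otherwise, some atom satisfies $|y|<\eta$ and $\omega^{2n}>M^{-\delta/4}$. By (8),
$$\int W\,d\mu\ge\frac1{2M}\,M^{-\delta/4}M^{(1+\delta)(1-\delta/4)}\ge\tfrac12M^{\delta/4}.$$
Hence $\int W\,d(\mu-\Lambda)\ge1$ for large $M$.

In either case, (9) gives
$$\log(1/\varepsilon_n(\mu,R))\le N\kappa+C'\delta N\kappa_\alpha(\rho_M)+o(L),$$
uniformly in $\mu$. Since $\rho/\rho_M=(1-\delta)(1+\delta)^{1/\alpha-1}$, letting $\delta\to0$ and using Section 4(v) proves (6).

### 5.2 Upper Bound for Bounded $\rho_M$

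We show that if $\rho_M$ is bounded, then
$$E_M^*(R)\le M^{-(1-o(1))\kappa_\alpha(\rho_M)}. \tag{11}$$
Fix $\delta\in(0,1/4)$. In this subsection,
$$N=(1-3\delta)L,\quad K=N^{1/\alpha},\quad\rho=\frac{RK}N,\quad B=\{\|\omega\|^\alpha\le(1-2\delta)L\},\quad a=M^{-1+\delta}.$$
Let $u=u_\rho$ and $\kappa=\kappa_\alpha(\rho)$. The radius of $B$ is $x_1K$, where $x_1>1$ depends only on $\delta$ and $\alpha$.

#### 5.2.1 An Inequality for Band-Limited Functions

Let $\mathcal G$ be the convex hull of the functions $\pm\cos\langle\cdot,z\rangle$ with $z\in RS_\Delta$. We claim that, for large $M$ and all $G\in\mathcal G$,
$$\int_{B^c}|G|\,d\Lambda+a\int_B|G|\,d\omega\le\int_B|G|\,d\Lambda+e^{-N\kappa}. \tag{12}$$

Use polar coordinates $\omega=Kx\mathbf e$, with $x\in\mathbb R$ and $\|\mathbf e\|=1$. Lebesgue measure becomes $K^d|x|^{d-1}dx$ times a fixed finite measure in $\mathbf e$. We compare the integrals along each line, with estimates that are uniform in $G$ and $\mathbf e$.

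The entire function $G_{\mathbf e}(z)=G(Kz\mathbf e)$ is bounded by $e^{N\rho|\operatorname{Im}z|}$. Put
$$A=e^{-N\kappa}\vee\max_{[-1,1]}|G_{\mathbf e}|e^{-Nu}.$$
By Section 4(iii), $|G_{\mathbf e}|\le Ae^{Nu}$ on $\mathbb C$.

For $|x|\ge x_1$ we have $u(x)\le1+\alpha\log|x|\le(1-c)|x|^\alpha$, with $c=c(\delta)>0$. For large $M$ we also have $f(Kx\mathbf e)\le e^{-(1-c/2)N|x|^\alpha}$ there. For $|x|\le x_1$ we have $ae^{Nu(x)}\le M^{-\delta}$. The line therefore contributes at most $AM^{-c_1}$ to the left side of (12), where $c_1=c_1(\delta)>0$.

The lines with $A=e^{-N\kappa}$ contribute at most $e^{-N\kappa}$ in total, for large $M$.

On any other line, $|G_{\mathbf e}(x_0)|=Ae^{Nu(x_0)}$ for some $x_0\in[-1,1]$. By symmetry we may take $x_0\ge0$. Let $\eta\in(0,1)$ satisfy $1+2\eta\le x_1$. By Section 4(ii), the function
$$\xi\mapsto G_{\mathbf e}(x_0+\eta\xi)/G_{\mathbf e}(x_0)$$
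is bounded by $e^{CN\eta^\beta}$ for $|\xi|\le3$. Theorem 8(b) gives
$$\int_{x_0+\eta}^{x_0+2\eta}|G_{\mathbf e}(x)|\,dx\ge c\eta A\exp\big(Nu(x_0)-CN\eta^\beta\big).$$
The interval of integration lies in $[\eta,x_1]$. On it, Assumption 1 gives
$$f(Kx\mathbf e)\ge\exp\big(-Nu(x_0)-CN\eta^\beta-o(L)\big).$$
So the line contributes at least $A\exp(-CN\eta^\beta-o(L))$ to $\int_B|G|\,d\Lambda$, with $C$ independent of $\eta$. For a sufficiently small fixed $\eta$, this exceeds $AM^{-c_1}$. This proves (12).

#### 5.2.2 Moving the Tail into $B$

Put $\mathcal L(G)=\int_{B^c}G\,d\Lambda-a\int_BG\,d\omega$. Let $\chi$ range over the unit ball of the real space $L^\infty(B,\Lambda)$, which is weak-$*$ compact. The minimax theorem and (12) give
$$\min_\chi\sup_{G\in\mathcal G}\Big[\mathcal L(G)-\int_BG\chi\,d\Lambda\Big]=\sup_{G\in\mathcal G}\Big[\mathcal L(G)-\int_B|G|\,d\Lambda\Big]\le e^{-N\kappa}.$$
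Take a minimizer $\chi$, and consider the positive measure $(1+\chi)\,d\Lambda+a\,d\omega$ on $B$. Since $\mathcal G=-\mathcal G$, its cosine transform differs from that of $\Lambda$ by at most $e^{-N\kappa}$ on $RS_\Delta$. Taking $z=0$ shows that its mass is within $e^{-N\kappa}$ of $1$.

Let $\nu$ be its normalization, and let $U_B$ be the uniform distribution on $B$. The volume of $B$ tends to infinity, so for large $M$,
$$\nu\ge aU_B,\qquad\sup_{z\in RS_\Delta}\Big|\int\cos\langle\omega,z\rangle\,d(\nu-\Lambda)\Big|\le2e^{-N\kappa}. \tag{13}$$

#### 5.2.3 Passing to Equal Weights

Let $D=\lceil L^2\rceil$. Suppose that a polynomial $Q$ of degree at most $D$ is non-negative on $B$ and attains its maximum over $B$ at $\omega_0$. Apply Markov's polynomial inequality on each segment from $\omega_0$ to a point of $B$. It shows that $Q\ge\frac12\max_BQ$ on $\omega_0+(B-\omega_0)/(4D^2)$. By (13),
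$$\int Q\,d\nu\ge\tfrac12a(4D^2)^{-d}\max_BQ.$$
If $Q_0$ has degree at most $D$ and $\nu$-mean zero, take $Q=\max_BQ_0-Q_0$. This gives
$$\max_B|Q_0|\le2a^{-1}(4D^2)^d\max_BQ_0.$$
The number of nodes required by Theorem 6 is therefore at most $M^{1-\delta+o(1)}$. For large $M$, there are $M$ points of $B$ whose empirical measure agrees with $\nu$ on all polynomials of degree at most $D$.

For $\omega\in B$ and $z\in RS_\Delta$ we have $|\langle\omega,z\rangle|\le x_1KR=O(L)$. By Taylor's formula, $\cos\langle\cdot,z\rangle$ is within $(CL/D)^D\le e^{-L^2}$ of such a polynomial on $B$. Hence
$$E_M^*(R)\le2e^{-N\kappa}+2e^{-L^2}.$$
Here $N\kappa=O(L\log L)$, by Assumption 3 and Section 4(v). Letting $\delta\to0$ proves (11).

### 5.3 Lower Bound on Large Domains

We show that if $M^c\le R^d\le M$ for some fixed $c>0$, then
$$\inf_{\mu\in\mathcal A_M}\varepsilon_n(\mu,R)\ge R^{d/2}M^{-1-o(1)}. \tag{14}$$
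Fix $\delta\in(0,1)$ and put $f_0=R^dM^{-1-\delta}$. Choose a positive multiple $\omega_*$ of $(1,\dots,1)$ with $\|\omega_*\|^\alpha=\log(1/f_0)$. Let $U_j$ be the Euclidean ball of radius $j$ about $\omega_*$. On $U_4$ we have $f=f_0M^{o(1)}$ and $1\le\omega^{2n}\le M^{o(1)}$.

For $\nu\in\{\mu,\Lambda\}$, define
$$T_\nu(x)=\int\omega^{2n}R^d\phi(R(\omega-x))\,d\nu(\omega).$$
Expand one factor $\omega^n$ in powers of $\omega-x$, and write $\phi_j(y)=y^j\phi(y)$. This gives
$$(T_\mu-T_\Lambda)(x)=\sum_{j\le n}\binom njx^{n-j}R^{-|j|}\int R^d\phi_j(R(\omega-x))\,\omega^n\,d(\mu-\Lambda)(\omega).$$
As a function of $x$, each integral has Fourier transform supported in $RS_\Delta$ and bounded by $C\varepsilon_n(\mu,R)$. By Plancherel's theorem,
$$\|T_\mu-T_\Lambda\|_{L^2(U_3)}\le M^{o(1)}R^{d/2}\varepsilon_n(\mu,R). \tag{15}$$

For $x\in U_3$, the region $|\omega-x|\ge1$ contributes $O(M^{-10})$ to $T_\nu(x)$, because $\phi$ is a Schwartz function and $R^d\ge M^c$. In particular, $T_\Lambda=f_0M^{o(1)}$ uniformly on $U_3$. There are two cases.

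- If $\mu(U_2)\le f_0M^{-\delta/2}$, then $\int_{U_1}T_\mu\le f_0M^{-\delta/2+o(1)}$. Hence $\int_{U_1}(T_\Lambda-T_\mu)\ge f_0M^{-o(1)}$.
- If $\mu(U_2)>f_0M^{-\delta/2}$, expand $T_\mu^2$ and discard the non-negative cross terms:
$$\int_{U_3}T_\mu^2\ge cR^d\sum_{\omega\in U_2}\mu(\{\omega\})^2\ge\frac{cR^d}{2M}\mu(U_2)\ge\frac c2f_0^2M^{\delta/2}.$$

In both cases, the left side of (15) is at least $f_0M^{-o(1)}$. Thus $\varepsilon_n(\mu,R)\ge R^{d/2}M^{-1-\delta-o(1)}$, and (14) follows.

### 5.4 Upper Bound on Large Domains

We show that, under Assumption 3,
$$E_M^*(R)\le\sqrt{R^d\wedge M}\;M^{-1+o(1)}. \tag{16}$$
Let $K$ now be the radius of $B_M$, and put $D=\lceil e^2RK+L\rceil$. Conditioning $\Lambda$ on $B_M$ changes its cosine transform by at most $2/M$.

By Theorem 7(a), the conditioned measure has the same moments up to degree $D$ as a probability measure on $B_M$ with at most $(D+1)^d\le R^dM^{o(1)}$ atoms. By Taylor's formula, this replacement changes the transform on $RS_\Delta$ by at most $2(eRK/D)^D\le2/M$.

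Round each weight down to a multiple of $1/M$. The remaining measure has mass $J/M$, where $J$ is an integer and $J\le M\wedge(D+1)^d$. If $J>0$, draw the missing $J$ frequencies independently from the normalized remainder.

Take a $1/(MK)$-net of $RS_\Delta$ in $\|\cdot\|_*$ with at most $(1+2RMK)^d$ points. Hoeffding's inequality and a union bound give a realization whose additional error on the net is at most
$$CM^{-1}\sqrt{J\log(2+RMK)}.$$
Passing from the net to $RS_\Delta$ costs at most $2/M$. Since $\log(2+RMK)\le M^{o(1)}$, this proves (16).

### 5.5 From Kernel Values to Derivatives

Suppose that the frequencies lie in $B_M$ and that $\varepsilon_0(\mu,R)\le\bar\varepsilon$, where $0<\bar\varepsilon\le M^{-1/3}$. We show that
$$\varepsilon_n(\mu,R)\le\bar\varepsilon^{\,1-o(1)}. \tag{17}$$
Put $\Delta(z)=\int\cos\langle\omega,z\rangle\,d(\mu-\Lambda)$, and fix an integer $s>|n|$. The derivatives of $\Delta$ of order $s$ are bounded by $C_sL^{s/\alpha}$.

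Let $t=\bar\varepsilon^{1/s}$, which is at most $R$ for large $M$. For $z\in RS_\Delta$, the set $(1-t/R)z+tS_\Delta$ contains $z$ and lies in $RS_\Delta$. On this set, the Taylor polynomial of $\Delta$ at $z$ of degree $s-1$ is bounded by $C_sL^{s/\alpha}\bar\varepsilon$. Rescaling to $S_\Delta$ and using the equivalence of norms on polynomials of degree less than $s$, we obtain
$$|\partial^n\Delta(z)|\le C_sL^{s/\alpha}\,\bar\varepsilon^{\,1-|n|/s}.$$
As $s$ is arbitrary, (17) follows.

### 5.6 Proof of Theorem 1

Put $\Theta_M=\kappa_\alpha(\rho_M)L-\frac12\log(R^d\wedge M)$. Then
$$\tfrac12\kappa_\alpha(\rho_M)L\le\Theta_M\le\kappa_\alpha(\rho_M)L+o(L),$$
so (4) is equivalent to $\log(1/E_M^n(R))\sim\Theta_M$. The preceding estimates hold along subsequences. Every subsequence has a further subsequence of one of the following kinds.

1. **$\rho_M$ is bounded.** Then $\Theta_M\sim\kappa_\alpha(\rho_M)L$, and we use (6) and (11).
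2. **$\rho_M\to\infty$ and $\log R=o(L)$.** Then $\Theta_M\sim L$, and (16) gives the upper bound. For any fixed $\rho'$, eventually $R\ge\rho'L^{1-1/\alpha}$. The error is non-decreasing in $R$, so (6) gives the lower bound $M^{-\kappa_\alpha(\rho')-o(1)}$. Now let $\rho'\to\infty$.
3. **$R\ge M^c$ for some $c>0$.** Then $\kappa_\alpha(\rho_M)\to1$. We use (16), and (14) with $R\wedge M^{1/d}$ in place of $R$.

It follows that, along the whole sequence,
$$\inf_{\mu\in\mathcal A_M}\varepsilon_n(\mu,R)\ge e^{-(1+o(1))\Theta_M},\qquad E_M^*(R)\le e^{-(1-o(1))\Theta_M}.$$
By (17), frequencies attaining $E_M^*(R)$ satisfy the matching upper bound for every fixed $n$. The assertions about $\kappa_\alpha$ are proved in the next subsection. ∎

### 5.7 Proof of the Properties in Section 4

Since $\rho\le\bar\rho$, the parameter $\theta$ is bounded away from $1$.

**Construction.** For $z\notin[-1,1]$, with the branch $\sqrt{z^2-1}\sim z$, put
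$$h(z)=\frac2\pi z\sqrt{z^2-1}\int_0^1\frac{w(s)\,ds}{(z^2-s^2)\sqrt{1-s^2}}.$$
This function is even, positive on $(1,\infty)$, and real on the imaginary axis. At infinity, $h(z)=\rho/\theta+O(|z|^{-2})$, uniformly in $\theta$.

Substitute $z=(\xi+1/\xi)/2$ with $|\xi|<1$. The identity
$$\frac{1-\xi^2}{1-2\xi\cos t+\xi^2}=\frac{\sqrt{z^2-1}}{z-\cos t}$$
shows that $h$ is the Schwarz integral of $t\mapsto w(|\cos t|)$. These boundary data are $\beta$-Hölder, uniformly in $\theta$. By Theorem 8(c), $h$ extends continuously from above to the real axis, and $\operatorname{Re}h(x)=w(|x|)$ on $[-1,1]$. Since $h$ is real on the imaginary axis, $h(0)=0$. Hence $|h(z)|\le C(1\wedge|z|^\beta)$.

Writing $w(s)=\int_0^sw'(t)\,dt$ and integrating first in $s$ gives
$$h(z)=\frac2\pi\int_0^1\arctan\Big(\frac{\sqrt{1-t^2}}t\cdot\frac z{\sqrt{z^2-1}}\Big)w'(t)\,dt.$$
For $z$ in the open first quadrant, $z/\sqrt{z^2-1}$ lies in the fourth quadrant, where $\arctan$ has negative imaginary part. As $w'\ge0$, it follows that $\operatorname{Im}h\le0$ in the closed first quadrant.

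In the upper half-plane, define
$$g(z)=\sqrt{1-\theta^2z^2}\,\frac{h(z)}z,\qquad u(z)=\operatorname{Re}\int_0^zg(\zeta)\,d\zeta,$$
using the principal square root. This $g$ extends the function in (2). Set $u(\bar z)=u(z)$. The symmetries of $h$ make $u$ even.

On the positive real axis, the boundary values of $g$ are as follows:

- on $(0,1)$, $\operatorname{Re}g=\alpha x^{\alpha-1}$ and $\operatorname{Im}g\le0$;
- on $(1,1/\theta)$, $g>0$;
- on $(1/\theta,\infty)$, $g=-i\sqrt{\theta^2x^2-1}\,h(x)/x$.

In the upper half-plane, $\partial_xu=\operatorname{Re}g$ and $\partial_yu=-\operatorname{Im}g$. Thus $u$ is subharmonic on $\mathbb C$, and its Riesz measure $\sigma$ has density $-\operatorname{Im}g/\pi$ on $\mathbb R$. It is harmonic outside
$$\Sigma=[-1,1]\cup\{x\in\mathbb R:|x|\ge1/\theta\}.$$

**Property (i).** For $0\le s\le1<x<1/\theta$, we have $w(s)\sqrt{1-\theta^2x^2}\le\alpha$. Also,
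$$\frac2\pi\int_0^1\frac{ds}{(x^2-s^2)\sqrt{1-s^2}}=\frac1{x\sqrt{x^2-1}}.$$
Therefore
$$0<g(x)\le\alpha/x\qquad(1<x<1/\theta). \tag{18}$$
Integrating $\operatorname{Re}g$ along the real axis and using (3) proves (i).

**Property (ii).** We have $|g(z)|\le C(1+|z|^{\beta-1})$. Integration along segments gives the Hölder bound. For fixed $\theta$, we have $g(z)=-i\rho+O(|z|^{-2})$ at infinity, which gives the second assertion.

**Property (iii).** We may assume that $G\not\equiv0$. The function $\log|G|-Nu-\log A$ is subharmonic outside $\Sigma$, and is bounded above by (ii). It is non-positive on $[-1,1]$ by hypothesis. It is non-positive on the rest of $\Sigma$ because $|G|\le1\le Ae^{N\kappa}$ there. Theorem 8(a) gives the claim.

**Property (iv).** The density of $\sigma$ is at most $C(1+|s|^{\beta-1})$. Thus
$$V(z)=\int_0^\infty\log|1-z^2/s^2|\,d\sigma(s)$$
is subharmonic, has Riesz measure $\sigma$, and satisfies $V(z)\le C(1+|z|)$. The harmonic function $V-u$ has a linear upper bound, so it is affine. It is even and vanishes at $0$, and hence $V=u$.

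Let $\mathfrak n(s)=\frac N2\sigma([0,s])$, and let $s_j$ be the first point with $\mathfrak n(s_j)=j$, for $j\ge1$. Since $\mathfrak n(s)=O(1+s)$, the product
$$G(z)=\exp\Big(\int_0^\infty\log(1+s^{-2})\,d\mathfrak n(s)\Big)\prod_{j\ge1}\frac{s_j^2-z^2}{1+s_j^2}$$
is entire. For non-real $z$,
$$\log|G(z)|-\frac N2u(z)=\int_0^\infty\ell_z\,d(\lfloor\mathfrak n\rfloor-\mathfrak n),\qquad\ell_z(s)=\log\frac{|s^2-z^2|}{1+s^2}.$$
Integration by parts bounds the modulus of the right side by the total variation of $\ell_z$. Since $e^{2\ell_z}$ is a quadratic polynomial in $1/(1+s^2)$, this variation is at most $4\sup_s|\ell_z(s)|$.

Put $y_0=N^{-1/\beta}$ and suppose that $|\operatorname{Im}z|\ge y_0$. For all $s$, we have $e^{\ell_z(s)}\le1+|z|^2$. For $s\le2|z|+1$, we have $e^{\ell_z(s)}\ge y_0^2/(1+s^2)$. For larger $s$, we have $e^{\ell_z(s)}\ge3/8$. Consequently,
$$\Big|\log|G(z)|-\frac N2u(z)\Big|\le C\log(N(2+|z|))\qquad(|\operatorname{Im}z|\ge y_0). \tag{19}$$

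Take $F(z)=G(z+iy_0)G(z-iy_0)$. On the real axis, $F(x)=|G(x+iy_0)|^2>0$. The estimate in (iv) follows from (19) and (ii), because $Ny_0^\beta=1$.

The product formula shows that $|G(x+iy)|$ increases with $|y|$. Hence (19) and (ii) also give
$$|F(z)|\le C_{N,\theta}(2+|z|)^Ce^{N\rho|\operatorname{Im}z|}\qquad(z\in\mathbb C).$$
Theorem 8(d) gives the assertion about the spectrum.

**Property (v).** The bound (18) holds for every $\theta\in(0,1)$. It gives continuity of $\kappa_\alpha$ by dominated convergence, and also
$$1<\kappa_\alpha(\varrho(\theta))\le1+\alpha\log(1/\theta).$$
Thus $\kappa_\alpha(\rho)\to1$ as $\rho\to\infty$.

For $\theta\le1/2$, use $h(x)=\varrho(\theta)/\theta+O(x^{-2})$ and $0\le1-\sqrt{1-\theta^2x^2}\le\theta^2x^2$. They give
$$\kappa_\alpha(\varrho(\theta))=\frac{\varrho(\theta)}\theta\log\frac1\theta+O(1).$$
Hence $\kappa_\alpha(\rho)\sim\tau_\alpha\log(1/\rho)$ as $\rho\to0$. Together with continuity, this implies the uniform limit in (v).

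Finally, let $\alpha=1$. The substitution $t^2=(1-s^2)/(1-\theta^2s^2)$ in (2) gives
$$\varrho(\theta)=\frac2\pi\int_0^1\frac{\theta\,dt}{1-\theta^2t^2}=\frac2\pi\operatorname{artanh}\theta,$$
$$g(x)=\frac2\pi\int_0^1\frac{\sqrt{(x^2-1)(1-\theta^2x^2)}}{x^2-1+t^2(1-\theta^2x^2)}\,dt=\frac2\pi\arctan\sqrt{\frac{1-\theta^2x^2}{x^2-1}}.$$
So $\theta=\tanh(\pi\rho/2)$, and $g$ decreases from $1$ to $0$ on $(1,1/\theta)$. It takes the value $2\varphi/\pi$ at $x=(\sin^2\varphi+\theta^2\cos^2\varphi)^{-1/2}$.

By (3), $\kappa_1$ is the area under the function that equals $1$ on $[0,1]$ and $g$ on $(1,1/\theta)$. Computing this area by horizontal slices gives
$$\kappa_1(\rho)=\frac2\pi\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\sin^2\varphi+\theta^2\cos^2\varphi}}=\frac1{\mathrm{AGM}(1,\theta)}.$$
The last equality is Gauss's formula for the arithmetic-geometric mean. ∎

### 5.8 External Statements

**Theorem 6 (Kane, 2015, Theorem 4).** *Let $\nu$ be a Borel probability measure on a path-connected space. Let $\mathcal V\ne\{0\}$ be a finite-dimensional space of bounded continuous real functions with $\nu$-mean zero. Suppose that $\sup|Q|\le K_{\mathcal V}\sup Q$ for all $Q\in\mathcal V$. Then, for every integer $M>(\dim\mathcal V-1)(K_{\mathcal V}+1)$, there are $M$ points, not necessarily distinct, over which every $Q\in\mathcal V$ sums to zero.*

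**Theorem 7 (Convexity).**

(a) (Tchakaloff, 1957.) *A probability measure on a compact set $B\subset\mathbb R^d$ has the same moments up to degree $D$ as some probability measure on $B$ with at most $\binom{D+d}d$ atoms.*

(b) (Sion, 1958.) *Let $\mathcal X$ and $\mathcal Y$ be convex subsets of topological vector spaces, with $\mathcal X$ compact. If $\Phi$ is real, and is affine and continuous in each variable separately, then $\min_{\mathcal X}\sup_{\mathcal Y}\Phi=\sup_{\mathcal Y}\min_{\mathcal X}\Phi$.*

**Theorem 8 (Complex analysis).**

(a) (Extended maximum principle; Ransford, 1995.) *Let $\Omega\subset\mathbb C$ be a domain whose boundary contains a segment. A subharmonic function on $\Omega$ that is bounded above, and has upper limit at most $0$ at every finite boundary point, is non-positive.*

(b) (Consequence of the two-constants theorem; Ransford, 1995.) *If $\Phi$ is holomorphic near $\{|\xi|\le3\}$, $\Phi(0)=1$, and $|\Phi|\le T$ on this disc, then $\int_1^2|\Phi|\ge cT^{-C}$, with absolute constants $c,C>0$.*

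(c) (Privalov's theorem; Zygmund, 2002, Chapter III.) *For $0<\beta<1$, the Schwarz integral of a real $\beta$-Hölder function on the circle extends to a $\beta$-Hölder function on the closed disc, with the given boundary real part. Its Hölder norm is at most $C_\beta$ times that of the data.*

(d) (Paley–Wiener–Schwartz; Hörmander, 1990, Theorem 7.3.1.) *An entire function bounded by $C(1+|z|)^Ce^{b|\operatorname{Im}z|}$ has spectrum in $[-b,b]$.*

To obtain the form (b), put $I=\int_1^2|\Phi|$. The primitive of $\Phi$ that vanishes at $1$ is bounded by $I$ on $[1,2]$ and by $4T$ on the disc. The two-constants theorem bounds it by $I^\vartheta(4T)^{1-\vartheta}$ on $|\xi|=1/2$, for an absolute $\vartheta\in(0,1)$. Cauchy's estimate at $0$ then gives $1\le2I^\vartheta(4T)^{1-\vartheta}$.
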